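# The memory needed for consistent estimation of the intensity of a cyclic Poisson process with linear trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic Poisson process with known period and a linear trend of unknown slope is read one cycle at a time. After cycle $k$ only one of $S_k$ states may be kept, where $S_k$ is nondecreasing; the updates may be randomized and may depend on $k$. We show that the cyclic component can be estimated consistently at its Lebesgue points, for all intensities of this form, if and only if $\sum_k S_kk^{-3/2}=\infty$. For $S_k\asymp\sqrt k(\ln k)^\gamma$ with $\gamma>-1$, and a number of cycles fixed in advance, we also determine the pointwise minimax rate over Hölder classes.

*Key words and phrases:* cyclic Poisson process, linear trend, finite memory, consistency, minimax lower bound.

## 1. Introduction

Consider a Poisson process $N$ on $[0,\infty)$ whose intensity has the form
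$$\lambda(s)=\lambda_c(s)+as. \tag{1}$$
Here $\lambda_c$ is locally integrable and has a known period $\tau$. Both $\lambda_c$ and the slope $a\ge0$ are unknown. The quantity to be estimated is $\lambda_c(s)$ at a Lebesgue point $s\in[0,\tau)$, meaning a point where $h^{-1}\int_{-h}^h|\lambda_c(s+y)-\lambda_c(s)|\,dy\to0$ as $h\downarrow0$.

Mangku, Siswadi and Budiarti [9] showed that a kernel estimator, computed from one realization, is consistent at every such point. Their work extends [6], where $a=0$, and Helmers and Mangku [5], whose estimator has mean squared error (MSE) of order $(\ln n)^{-4/5}$ for twice differentiable $\lambda_c$. Convergence is logarithmic, so very long records are needed. We ask how little of the record a consistent estimator can retain.

Let $X_k$ be the restriction of $N$ to the cycle $C_k=[(k-1)\tau,k\tau)$. A *budget* is a nondecreasing sequence $S=(S_k)$ of positive integers. An *estimator with budget $S$* has the form
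$$Z_0=1,\qquad Z_k=F_k(Z_{k-1},X_k,U_k)\in\{1,\dots,S_k\},\qquad \hat\lambda_{c,k}(s)=G_k(Z_k,s). \tag{2}$$
The maps $F_k,G_k$ are arbitrary measurable maps. The $U_k$ are independent uniform variables, independent of $N$. Thus the clock and the computation within a cycle are free. Throughout, $n$ denotes the number of observed cycles.

Inference with time-varying finite memory goes back to Cover [4]; see [1] for a survey of inference with limited memory. The closest earlier results concern identically distributed data. Building on [2], Braverman, Garg and Zamir [3] showed that detecting a bias $n^{-c}$ in $n$ coin tosses takes polynomially many states when $c>1/3$, and logarithmically many when $c<1/3$. Wu, Wang and Deng [12] obtain trade-offs between states and sample size for streaming mean estimation.

Model (1) raises two further difficulties. First, the information in the data diverges only like $\sum 1/k$, so an exact criterion cannot afford the loss of even a logarithmic factor. Second, the slope cannot be stored. The correction for the trend in [9] needs $a$ to within $o(\ln n/n)$, which takes more than $n/\ln n$ states. We show that about $\sqrt n/\ln n$ states nevertheless suffice, and that knowing a positive slope would not change the criterion.

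## 2. Construction of the estimator and results

A *sign with mean $y$* is a $\pm1$ variable drawn with conditional mean $y$. The construction uses two general devices.

**Rotors.** A rotor of length $J$ is a register that holds a $W$-th root of unity, where $W=\lceil4\sqrt J\rceil$, and starts at $\zeta_0=1$. The convex hull of these roots contains the disc of radius
$$\cos(\pi/W)\ge1-1/(2J)\ge e^{-1/J}.$$
We can therefore *turn* the rotor by any angle $\theta_j$, by drawing a root $\zeta_j$ with conditional mean $e^{-1/J}e^{i\theta_j}\zeta_{j-1}$. If the angles depend only on the data, then
$$\mathbf E\zeta_J=e^{-1}\,\mathbf E\exp\Big(i\sum_j\theta_j\Big). \tag{3}$$

Suppose instead that the $j$-th angle is $\theta_j\xi_j$. Here $\theta_j$ is a constant, and $\xi_j$ is a sign whose conditional mean given the past is within $\epsilon$ of a constant $m_j\in[-1,1]$. Then $\mathbf E\zeta_j$ is within $\epsilon|\theta_j|$ of $e^{-1/J}(\cos\theta_j+im_j\sin\theta_j)\mathbf E\zeta_{j-1}$. By induction,
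$$\Big|\mathbf E\zeta_J-e^{-1}\prod_j(\cos\theta_j+im_j\sin\theta_j)\Big|\le\epsilon\sum_j|\theta_j|. \tag{4}$$

**Time sharing.** Suppose that a register has $M$ values, and that a task is attached to each value. A task reads one *slot* of data, uses at most $W$ states, and returns the new value of the register.

Split the values into $\lceil M/p\rceil$ groups of size at most $p$, and give each group its own slot. These consecutive slots form a *round*. We run the task of the current value in the slot of its group and ignore the other slots. Outside that slot we store the value, and a flag telling whether the task has been run. Inside it the clock identifies the group, so we store only the position in the group and the state of the task. Hence
$$\text{a round takes }\lceil M/p\rceil\text{ slots and at most }2M+pW\text{ states.} \tag{5}$$
The clock is used in a similar way to schedule a shared workspace in [12].

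**Kernel counts.** Let $K$ be bounded and supported in $[0,1]$, with $\int K=1$ and $\int vK(v)\,dv=0$. It may take negative values. Fix a bandwidth $0<h\le1$ with $[s,s+h]\subset[0,\tau]$, and a trial value $x\in\mathbf R$. Put $t_k=s+(k-1)\tau$ and, for $k\ge2$,
$$\mu=\int K(v)\lambda_c(s+hv)\,dv,\qquad u=\sqrt h\,(\mu-x),$$
$$Y_k=\frac{\tau\sqrt h}{t_k}\left(\frac1h\int K\Big(\frac{y-t_k}h\Big)N(dy)-x\right).$$
Then $\mathbf EY_k=\alpha+u\tau/t_k$, where $\alpha=a\tau\sqrt h$.

**The probe.** Let $\nu,q$ be positive integers with $\nu h\ge q^{12}$. Divide the cycles after cycle $\nu$ into slots of $\lceil\nu/q^6\rceil$ cycles.

In a slot that begins after cycle $k_0$, a *reading with offset $\chi$* is made as follows. Put
$$\ell=\Big\lceil\frac{\nu^2}{q^6k_0}\Big\rceil,\qquad w=\frac{\nu}{q^3\ell}.$$
Turn a rotor of length $\ell$ by $wY_{k_0+1},\dots,wY_{k_0+\ell}$, and return a sign with mean $\operatorname{Im}(e^{i\chi}\zeta_\ell)$. This uses at most $7\sqrt\nu/q^3$ states.

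The probe keeps a register with $M=16q^2$ values. It consists of a number $\psi$, drawn uniformly from $\{0,\pi/2\}$ at the start, and an outer rotor of length $4q^4$. We run $4q^4+1$ rounds of time sharing with $p=1$.

- In round $j\le4q^4$, take a reading $\xi_j$ with offset $\psi+(-1)^j\pi/4$. Turn the outer rotor by $e_j\xi_j/q^2$, where $e_j=1$ for $j\le2q^4$ and $e_j=-1$ otherwise.
- In the last round, take a reading $\xi'$ with offset $\psi+\pi/2$. Return a sign $\Xi$ with mean $\xi'\operatorname{Im}\zeta^*$, where $\zeta^*$ is the final position of the outer rotor.

There are at most $80q^6$ slots, each of at most $2\nu/q^6$ cycles. So the probe ends by cycle $161\nu$. By (5), its number of states is at most
$$32q^2+7\sqrt\nu/q^3\le40\sqrt\nu/q^3. \tag{6}$$

The idea is as follows. The lengths $\ell$ are chosen so that the slope enters all readings through one common phase and one common amplitude. The two halves of the outer rotor cancel the leading effect of that phase. The offsets and the last reading remove its remaining effect. The result is a sign whose mean is nearly proportional to $\mu-x$, although no estimate of $a$ has been stored. Our estimator corrects $x$ with these signs, by the stochastic approximation of Robbins and Monro [11]; the details are in Section 3.

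The main results are the following.

**Theorem 1.** *Let $S$ be a budget.*

*(i) Suppose that $\sum_kS_kk^{-3/2}=\infty$. Then there is an estimator with budget $S$, depending only on $S$ and $\tau$, with the following property for every intensity (1). With probability one, $\hat\lambda_{c,n}(s)\to\lambda_c(s)$ at all Lebesgue points $s\in[0,\tau)$ simultaneously. At each such point the MSE also tends to $0$.*

*(ii) Suppose that $\sum_kS_kk^{-3/2}<\infty$. Take any two intensities (1) with the same slope $a>0$ and with bounded cyclic components that differ at $s$. Then no estimator with budget $S$ converges in probability to $\lambda_c(s)$ under both.*

For $\beta,R>0$ put $l=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,R)$ be the set of intensities (1) with $0\le a\le R$, $0\le\lambda_c\le R$ and
$$|\lambda_c^{(l)}(y)-\lambda_c^{(l)}(y')|\le R|y-y'|^{\beta-l}\quad\text{for all }y,y'.$$

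**Theorem 2.** *Fix $s\in[0,\tau)$ and $\beta,R>0$. Let $S$ be a budget with $S_k\asymp\sqrt k(\ln k)^\gamma$, where $\gamma>-1$. Then, as $n\to\infty$,*
$$\inf\ \sup_{\lambda\in\mathcal H(\beta,R)}\mathbf E\big(\hat\lambda_{c,n}(s)-\lambda_c(s)\big)^2\asymp(\ln n)^{-\frac{2\beta}{2\beta+1}\min\{1,\,2(1+\gamma)/3\}}.$$
*The infimum is over estimators with budget $S$, which may depend on $n,s,\beta$ and $R$. The lower bound holds even if it is known that $a=R$.*

The proof also shows that $(\ln n)^{-2\beta/(2\beta+1)}$ is the minimax rate with unlimited memory, and its lower bound uses only an upper bound on $S_k$. Thus there are two distinct thresholds.

**Corollary 1.** *Let $S$ be a budget with $S_k\asymp\sqrt k(\ln k)^\gamma$, $\gamma\in\mathbf R$. Consistency at Lebesgue points for all intensities (1) is possible if and only if $\gamma\ge-1$. In the setting of Theorem 2, the rate for unlimited memory is attained if and only if $\gamma\ge1/2$.*

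## 3. Proof of Theorem 1

Part (ii) rests on Lemmas 1 and 2, and part (i) on Lemmas 3 and 4.

The cube root in Lemma 1 is the one found for coins in [3], and for moving masses by Paterson, Peres, Thorup, Winkler and Zwick [10, Lemma 5.10]. From [10] we take the idea of comparing distributions in the convex order. We use a different potential, which handles unequal and unbounded likelihood ratios.

**Lemma 1.** (Cube root bound) *Let $X_1,X_2,\dots$ be independent, with laws $(1+\eta_k)\,dQ_k$ under one hypothesis and $(1-\eta_k)\,dQ_k$ under another. For any recursion (2), the total variation distance $D$ between the two laws of $Z_n$ satisfies*
$$D^3\le36\sum_{k\le n}S_k\int|\eta_k|^3\,dQ_k.$$

**Lemma 2.** (Information in one cycle) *Let $(1\pm\eta_k)\,dQ_k$ be the laws of Poisson processes on $C_k$ with intensities $\Lambda\pm f$. Suppose that $|f|\le\delta$, $\int_{C_k}f^2=\varepsilon^2$ and $\Lambda\ge\max(ck,2\delta)$, where $c>0$. Then their Kullback–Leibler divergence is at most $C\varepsilon^2/k$, and*
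$$\int|\eta_k|^3\,dQ_k\le C\big(\varepsilon^3k^{-3/2}+\delta^3k^{-9/4}\big).$$
*The constant $C$ depends only on $c$, $\tau$ and an upper bound for $\delta$.*

The next two lemmas use the condition
$$a\le B,\qquad h^{-1}\int_s^{s+h}|\lambda_c|\le B,\qquad|\mu|\le B. \tag{7}$$

**Lemma 3.** (Mean of the probe) *There is a smooth positive function $c_1$ on $[0,\infty)$, depending only on $K$ and $\tau$, such that under (7) and for $|x|\le B$,*
$$\mathbf E\,\Xi=c_1(a)\,u/q+O(q^{-3}).$$
*The implied constant depends only on $B,K$ and $\tau$.*

**Lemma 4.** (Estimation of one local average) *Suppose that $\sum_kS_kk^{-3/2}=\infty$. Fix $s,h$ as in Section 2, a number $\delta>0$, positive integers $B,P$, and a starting time at which $S_k\ge P$. There is a recursion on a fixed finite set of later cycles, with at most $S_k/P$ states at time $k$, whose output $x\in[-B,B]$ satisfies $\mathbf E(x-\mu)^2\le\delta^2$ whenever (7) holds.*

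**Proof of Theorem 1(ii)**

Write the two intensities as $\Lambda\pm f$. For large $k$, Lemma 2 gives $\int|\eta_k|^3dQ_k\le Ck^{-3/2}$. Choose $k_0$ such that
$$36\sum_{k>k_0}S_k\int|\eta_k|^3\,dQ_k\le1/8.$$
The event $N([0,k_0\tau))=0$ has positive probability under both intensities. Conditioning on it makes $\eta_k=0$ for $k\le k_0$ and leaves the later cycles unchanged. By Lemma 1, the two conditional laws of $Z_n$ are at distance at most $1/2$ for every $n$.

Convergence in probability survives this conditioning. Convergence to two different constants would force the distance to tend to $1$, a contradiction. ∎

**Proof of Theorem 1(i)**

We work in successive stages, indexed by the integers $b\ge\tau$. In stage $b$ put
$$h=\tau/b,\qquad B=b^2,\qquad\delta=b^{-2},\qquad P=(2b^4+1)^{2b}.$$
Divergence of the series implies $S_k\to\infty$, so we can wait until $S_k\ge P$. Then apply Lemma 4 at each of the points $s_i=ih$, $0\le i<b$, in turn. Round each output to a multiple of $b^{-2}$ and enter it in a table.

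This table and the one from the previous stage together take at most $P$ values, so the budget is respected. At every time, $\hat\lambda_{c,k}$ is the step function that equals the $i$-th entry of the last completed table on $[s_i,s_i+h)$. It is zero until the first table is complete.

Fix $\lambda$, and let $\mu_i$ be the local average at $s_i$. The quantities in (7) are $O(b)$, so (7) holds at all $s_i$ when $b$ is large. The largest deviation of an entry from its $\mu_i$ then has second moment at most $4b^{-3}$. This is summable, so the deviation tends to $0$ almost surely and in mean square. Finally, if $s$ is a Lebesgue point and $s\in[s_i,s_i+h)$, then
$$|\mu_i-\lambda_c(s)|\le\frac{\|K\|_\infty}{h}\int_{s-h}^{s+h}|\lambda_c(y)-\lambda_c(s)|\,dy\to0.\qquad∎$$

If it is known that $a=0$, the cycles are identically distributed. Lemma 4 can then be replaced by an average of finitely many truncated and rounded kernel counts, and the same proof works for every unbounded budget. So the growth condition in Theorem 1 is due to the trend.

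**Proof of Lemma 1**

By convexity of the total variation distance we may fix the $U_k$. We may also assume $D>0$. Let a uniform sign $\vartheta$ select the hypothesis, and put
$$V_k=\mathbf E(\vartheta\mid Z_k),\qquad V_k'=\mathbf E(\vartheta\mid Z_{k-1},X_k).$$
Then $V_0=0$ and $\mathbf E|V_n|=D$.

Let $t=2D/3$. For a centred variable $V$ with values in $[-1,1]$, define
$$g_V(x)=\mathbf E|V-x|,\qquad H_V(y)=\max_x\Big\{g_V(x)-\frac{(x-y)^2}{2t}\Big\},$$
$$\Phi(V)=\int\Big(H_V(y)-|y|-\frac t2\Big)dy.$$
The function $g_V$ is convex and 1-Lipschitz. It satisfies $g_V(x)\ge|x|$, with equality for $|x|\ge1$. Hence $|y|+t/2\le H_V(y)\le g_V(y)+t/2$. So the integrand is nonnegative and vanishes outside $[-1,1]$, and $\Phi(V_0)=0$. Since $H_{V_n}(y)\ge g_{V_n}(y)\ge D-|y|$,
$$\Phi(V_n)\ge\int(D-t/2-2|y|)_+\,dy=2D^2/9. \tag{8}$$
Also $V_k=\mathbf E(V_k'\mid Z_k)$, so Jensen's inequality gives $\Phi(V_k)\le\Phi(V_k')$. It remains to bound $\Phi(V_k')-\Phi(V_{k-1})$.

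Let $\pi_z=\mathbf P(Z_{k-1}=z)$. Given $Z_{k-1}=z$, write $V_{k-1}=v_z$ and $V_k'=v_z+\Delta_z$. The conditional law of $X_k$ is $(1+v_z\eta_k)\,dQ_k$, and Bayes' formula gives
$$\Delta_z=\frac{\eta_k(1-v_z^2)}{1+v_z\eta_k}.$$
Thus $\mathbf E\Delta_z=0$. Since $(1-v)(1+v)^3\le2$ on $[0,1]$,
$$\mathbf E|\Delta_z|^3\le2\int|\eta_k|^3\,dQ_k=:m^3.$$
We may assume $m>0$. We have $g_{V_k'}-g_{V_{k-1}}=\sum_z\pi_zb_z$, where
$$b_z(x)=\mathbf E|v_z+\Delta_z-x|-|v_z-x|.$$
For $r\ge0$ one has $b_z(v_z\pm r)=2\mathbf E(\pm\Delta_z-r)_+$. Therefore $b_z\ge0$ and
$$\int b_z=\mathbf E\Delta_z^2\le m^2,\qquad\int|x-v_z|\,b_z(x)\,dx=\tfrac13\mathbf E|\Delta_z|^3\le\tfrac13m^3. \tag{9}$$

Write $g=g_{V_k'}$, and let $x(y)$ be the largest maximizer in the definition of $H_{V_k'}(y)$. We need two facts about it.

First, for $d>d'$ the difference $g(y+d)-g(y+d')$ is nondecreasing in $y$, by convexity. So the largest maximizer $x(y)-y$ of $d\mapsto g(y+d)-d^2/(2t)$ is nondecreasing in $y$. Hence $x(y')-x(y)\ge y'-y$ for $y'>y$. Consequently, for every nonnegative measurable $b$,
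$$\int b(x(y))\,dy\le\int b(x)\,dx. \tag{10}$$

Second, comparing $x=x(y)$ with $x\pm r$ gives, for every $z$ and $r>0$,
$$\frac{r^2}t\ge g(x+r)+g(x-r)-2g(x)=2\mathbf E\big(r-|V_k'-x|\big)_+\ge2\pi_z\big(r-|x-v_z|-m\big).$$
The choice $r=2(|x-v_z|+m)$ yields
$$\pi_z\le\frac2t\big(|x(y)-v_z|+m\big). \tag{11}$$

Now use $x(y)$ as a trial point in the definition of $H_{V_{k-1}}(y)$, and apply (11), (10) and (9):
$$\Phi(V_k')-\Phi(V_{k-1})\le\sum_z\int\pi_zb_z(x(y))\,dy\le\frac2t\sum_z\int\big(|x-v_z|+m\big)b_z(x)\,dx\le\frac{8S_km^3}{3t}.$$
Summing over $k$ and comparing with (8) gives
$$\frac{2D^2}9\le\frac8D\sum_{k\le n}S_k\int|\eta_k|^3\,dQ_k.\qquad∎$$

**Proof of Lemma 2**

The log likelihood ratio is $\mathcal L=\int_{C_k}g\,dN-2\int_{C_k}f$, where $g=\ln\frac{\Lambda+f}{\Lambda-f}$. Moreover $\eta_k=\tanh(\mathcal L/2)$. Since $|f|\le\Lambda/2$,
$$|g|\le3|f|/\Lambda,\qquad|g-2f/\Lambda|\le f^2/\Lambda^2.$$
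Put $v=\int_{C_k}f^2/\Lambda\le\varepsilon^2/(ck)$. Under either law, $|\mathbf E\mathcal L|\le4v$, which proves the first claim. The second and fourth cumulants of $\mathcal L$ satisfy
$$\int g^2(\Lambda\pm f)\le14v,\qquad\int g^4(\Lambda\pm f)\le C\delta^4k^{-3}.$$
As $v$ is bounded, $\mathbf E\mathcal L^4\le C(v^2+\delta^4k^{-3})$. The second claim follows from $|\eta_k|\le|\mathcal L|$ and Hölder's inequality, because $Q_k$ is the average of the two laws. ∎

**Proof of Lemma 3**

Let $\kappa=\tau\int K^2$. Expand the exponent in the formula $\mathbf E\exp(i\int g\,dN)=\exp\int(e^{ig}-1)\lambda$ to second order. By (7), for real $w$,
$$\mathbf Ee^{iwY_k}=\exp\left\{iw\Big(\alpha+\frac uk\Big)-\frac{a\kappa w^2}{2k}+O\Big(\frac{|w|+w^2+|w|^3h^{-1/2}}{k^2}\Big)\right\}. \tag{12}$$
Note also that $u=O(1)$.

*One reading.* We have $\nu\le k_0\le161\nu$ and $\nu\ge q^{12}$. Therefore
$$\ell=\frac{\nu^2}{q^6k_0}\big(1+O(q^{-6})\big),\qquad w=O(q^3),\qquad\sum_{k=k_0+1}^{k_0+\ell}\frac1k=\frac\ell{k_0}\big(1+O(q^{-6})\big).$$
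In particular $w^2\sum1/k=1+O(q^{-6})$. The remainders in (12) add up to $O(q^3h^{-1/2}/\nu)=O(q^{-9})$.

Put $\varphi=\nu\alpha/q^3$ and $A=e^{-1-a\kappa/2}$; neither depends on the slot. By (3), a reading with offset $\chi$ has mean
$$A\sin\Big(\varphi+\chi+\frac{u\nu}{q^3k_0}\Big)+O(q^{-6}). \tag{13}$$
This holds conditionally on everything before the slot, because the cycles are independent.

*The outer rotor.* Condition on $\psi$. Put $\omega=\varphi+\psi$, $r(y)=1/(1+16y)$ and $y_j=j/q^4$. Every slot of round $j$ satisfies $\nu/k_0=r(y_j)+O(q^{-4})$. So, whichever slot is used, $\xi_j$ has conditional mean $m_j+O(q^{-6})$, where
$$m_j=A\sin\big(\omega+(-1)^j\pi/4+uq^{-3}r(y_j)\big).$$
With $\theta=q^{-2}$, inequality (4) gives
$$\mathbf E(\zeta^*\mid\psi)=e^{-1}\Pi+O(q^{-4}),\qquad\Pi=\prod_{j=1}^{4q^4}(\cos\theta+ie_jm_j\sin\theta).$$

The alternating offsets give $m_{2j-1}^2+m_{2j}^2=A^2+O(q^{-3})$. Hence
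$$\ln|\Pi|=\frac12\sum_j\ln\big(1-(1-m_j^2)\sin^2\theta\big)=A^2-2+O(q^{-3}).$$

An argument of $\Pi$ is $\sum_je_j\arctan(m_j\tan\theta)$. On $[-1,1]$, the function $m\mapsto\arctan(m\tan\theta)$ has derivative $\theta+O(\theta^3)$. For $j\le2q^4$,
$$m_j-m_{j+2q^4}=Auq^{-3}\cos\big(\omega+(-1)^j\pi/4\big)\big(r(y_j)-r(y_j+2)\big)+O(q^{-6}).$$
The two values of the cosine have average $\cos\omega/\sqrt2$. Summing separately over even and odd $j$, we find that the argument equals
$$\frac{AIu\cos\omega}{\sqrt2\,q}+O(q^{-4}),\qquad\text{where }I=\int_0^2\big(r(y)-r(y+2)\big)dy>0.$$
It follows that
$$\mathbf E(\operatorname{Im}\zeta^*\mid\psi)=e^{A^2-3}\,\frac{AIu\cos\omega}{\sqrt2\,q}+O(q^{-3}).$$

*The last reading.* By (13), $\xi'$ has conditional mean $A\cos\omega+O(q^{-3})$ given the earlier rounds. Whatever the value of $\varphi$, the average of $\cos^2(\varphi+\psi)$ over the two values of $\psi$ is $1/2$. The lemma follows with
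$$c_1(a)=\frac{IA^2e^{A^2-3}}{2\sqrt2}.\qquad∎$$

**Proof of Lemma 4**

Put $\nu_j=200^j$ and $\rho_j=S_{\nu_j}/\sqrt{\nu_j}$. Call the cycles $\nu_j<k\le\nu_{j+1}$ the $j$-th *epoch*. By monotonicity,
$$\sum_{\nu_{j-1}<k\le\nu_j}S_kk^{-3/2}\le2\sqrt{200}\,\rho_j,$$
so $\sum_j\rho_j=\infty$.

Let $\sigma$ be the reciprocal of a large integer, to be chosen below. Put
$$\Gamma=120BP/\sigma,\qquad q_j=\Big\lceil\max\big(1/\sigma,\sqrt{\Gamma/\rho_j}\big)\Big\rceil.$$
Then $q_j^{-2}\ge\frac14\min(\sigma^2,\rho_j/\Gamma)$, so $\sum_jq_j^{-2}=\infty$. We skip the epochs that begin before the starting time, and those with $\nu_jh<q_j^{12}$. The latter contribute at most $\sum_j(\nu_jh)^{-1/6}<\infty$. So the series still diverges over the epochs that we use.

Start with $x=0$. In each epoch that we use, put $q=q_j$ and proceed as follows.

1. Round $x$ randomly, without bias, to a neighbouring point $\tilde x$ of $(\sigma/q)\mathbf Z\cap[-B,B]$.
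2. Run the probe with parameters $\nu_j,q$ and trial value $\tilde x$.
3. Replace $x$ by $\tilde x+\sigma\Xi/q$, truncated to $[-B,B]$.

By (6), the number of states is at most
$$\frac{3Bq}\sigma\cdot\frac{40\sqrt{\nu_j}}{q^3}\le\frac{S_{\nu_j}}P.$$
Since $S$ is nondecreasing, $x$ can also be kept through the skipped epochs.

Let $E$ and $E'$ be the values of $\mathbf E(x-\mu)^2$ before and after these steps. Rounding adds at most $\sigma^2/q^2$, and truncation does not increase the error. By Lemma 3,
$$\mathbf E(\Xi\mid\tilde x)=c_1(a)\sqrt h\,(\mu-\tilde x)/q+O(q^{-3}).$$
Expanding the square and using $q^{-2}\le\sigma$, we obtain
$$E'\le\Big(1-\frac{c\sigma}{q^2}\Big)E+\frac{C\sigma^2}{q^2}.$$
Here $c\in(0,1]$ and $C$ depend only on $B,h,K,\tau$. By iteration, the MSE is at most
$$\frac{C\sigma}c+B^2\prod_j\Big(1-\frac{c\sigma}{q_j^2}\Big),$$
where the product runs over the epochs used so far. Choose $\sigma$ with $C\sigma/c\le\delta^2/2$. The product tends to $0$, so a fixed finite number of epochs suffices. ∎

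## 4. Proof of Theorem 2

Two more lemmas are needed. The second finds a number digit by digit, as in the phase estimation of Kitaev [8], with more repetitions for the more significant digits, as in [7].

**Lemma 5.** (A probe with one rotor) *Assume (7), $|x|\le B$ and $\nu h\ge1$. From the cycles $\nu<k\le3\nu$, using at most $7\sqrt\nu$ states, one can produce a sign with expectation*
$$c_2(a)\sin\big(u\ln\tfrac43\big)+O\big((\nu h)^{-1}\big),\qquad c_2(a)=e^{-1}3^{-a\kappa/2}.$$
*The implied constant depends only on $B,K$ and $\tau$.*

**Lemma 6.** (Mean of a sequence of signs) *For each $C_0$ there is a constant $C$ with the following property. For every $T\ge1$ there is a recursion with at most $C\sqrt T$ states that reads $T$ signs and returns an estimate $\hat m$. It satisfies $\mathbf E(\hat m-m)^2\le C/T$ whenever $m\in[-1,1]$ and every sign has conditional mean, given the past, within $C_0/\sqrt T$ of $m$.*

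Throughout the proof of the theorem, put
$$L=\ln n,\qquad\varepsilon_n=L^{-\min\{1/2,\,(1+\gamma)/3\}},\qquad h=\varepsilon_n^{2/(2\beta+1)}.$$
The rate claimed is $h^{2\beta}$, and $n$ is taken large.

**Proof of the lower bound**

Let $\phi$ be a smooth function supported in $[-1,1]$, with $0\le\phi\le\phi(0)=1$. Let $f$ be the periodic extension of $\delta\phi((\cdot-s)/h)$, where $\delta=ch^\beta$. For small $c$, the two intensities with $a=R$ and $\lambda_c=R/2\pm f$ belong to $\mathcal H(\beta,R)$. Lemma 2 applies to every cycle, with $\varepsilon=c\|\phi\|_2\,\varepsilon_n$ and with a constant $C$ that does not depend on $c$.

If $\gamma\le1/2$, Lemma 1 gives
$$D^3\le C\varepsilon^3L^{1+\gamma}+C\delta^3\sum_kS_kk^{-9/4}\le C'c^3+o(1).$$
If $\gamma\ge1/2$, Pinsker's inequality applied to the complete data gives $D^2\le C\varepsilon^2L\le C'c^2$. This second bound does not use the memory restriction.

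In both cases $D\le1/2$ for small $c$. The two values of $\lambda_c(s)$ differ by $2\delta$, so the larger of the two risks is at least $\delta^2(1-D)/2\ge\delta^2/4$. ∎

**Proof of the upper bound**

We may assume $\gamma\le1/2$, since a larger budget can run the same procedure. Take $K$ to be a polynomial on $[0,1]$ with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Then $|\mu-\lambda_c(s)|\le Ch^\beta$, and (7) holds on $\mathcal H(\beta,R)$ with a fixed $B$.

Take $x=0$, so that $u=\sqrt h\,\mu$. Since $\varepsilon_n^2/h=h^{2\beta}$, it suffices to estimate $u$ with MSE $O(\varepsilon_n^2)$.

We use the epochs with $\sqrt n\le\nu_j$ and $\nu_{j+1}<n$. Their number is $T_0\asymp L$. During the $j$-th epoch, $S_k\ge c_0\sqrt{\nu_j}\,L^\gamma$ for a constant $c_0>0$.

*The case $-1<\gamma\le0$.* Put $q=\lceil C_1L^{(1/2-\gamma)/3}\rceil$, with $C_1\ge1$. For large $n$ we have $\nu_jh\ge q^{12}$, so we can run one probe in each epoch. By Lemma 3, the means of the probes differ from $m=c_1(a)u/q$ by $O(q^{-3})=O(T_0^{-1/2})$, uniformly in $C_1$.

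Feed the probes into the recursion of Lemma 6, with $T=T_0$. The total number of states is at most
$$C\sqrt{T_0}\cdot40\sqrt{\nu_j}/q^3,$$
which is within the budget if $C_1$ is large. Then $q\hat m$ estimates $c_1(a)u$ with MSE $O(q^2/L)=O(\varepsilon_n^2)$.

*The case $0<\gamma\le1/2$.* Use Lemma 6 with $C_0=1$ and $T=\lfloor cL^{2(1+\gamma)/3}\rfloor$. Regard its $M\le C\sqrt T$ states as the register in time sharing, with $p=\lfloor c_0L^\gamma/14\rfloor$. A slot is one epoch. A task produces the sign of Lemma 5 and performs one step of the recursion.

By (5), we use at most $2M+7p\sqrt{\nu_j}\le S_k$ states. If $c$ is small, the number of epochs needed is
$$T\lceil M/p\rceil\le T+C'T^{3/2}L^{-\gamma}\le T_0.$$
The error in Lemma 5 is $o(T^{-1/2})$ in every epoch. So $\hat m$ estimates $c_2(a)\sin(u\ln\frac43)$ with MSE $O(1/T)=O(\varepsilon_n^2)$.

*The last cycle.* The final update sees $X_n$ and computes
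$$\hat a=\min\{R,\ N(C_n)/(n\tau^2)\},$$
which has MSE $O(1/n)$. The functions $c_1,c_2$ are Lipschitz and bounded away from zero on $[0,R]$.

In the first case put $\hat u=q\hat m/c_1(\hat a)$. In the second, truncate $\hat m/c_2(\hat a)$ to $[-\frac12,\frac12]$, take the arcsine and divide by $\ln\frac43$. Since $u\to0$ uniformly on the class, in both cases $\mathbf E(\hat u-u)^2=O(\varepsilon_n^2)$.

Finally, truncate $\hat u/\sqrt h$ to $[0,R]$ and round it to one of $S_n$ equally spaced values. The rounding error $O(1/S_n)$ is negligible. ∎

**Proof of Lemma 5**

Turn a rotor of length $2\nu$ by $Y_k$ for $\nu<k\le2\nu$, and by $-Y_k$ for $2\nu<k\le3\nu$. The terms containing $\alpha$ in (12) cancel. By (3), the final position has mean
$$e^{-1}\exp\Big\{iu\ln\tfrac43-\tfrac12a\kappa\ln3+O\big((\nu h)^{-1}\big)\Big\}.$$
Return a sign whose mean is the imaginary part of the final position. ∎

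**Proof of Lemma 6**

We may assume that $T$ is large, since otherwise $\hat m=0$ will do. Let $8^H$ be the largest power of $8$ not exceeding $c\sqrt T$, where $c>0$ is small and $cC_0\le1/200$. Put $\omega_d=8^{H-d}$. We pass through the levels $d=1,\dots,H$.

*Measurement at level $d$.* A trial turns a rotor of length $100\omega_d^2$ by the successive signs, each divided by $100\omega_d$. The product in (4) then equals $\mathbf E\exp(i\omega_d\bar\xi)$, where $\bar\xi$ is the average of $100\omega_d^2$ independent signs with mean $m$. It is therefore within $\frac12\omega_d^2\operatorname{Var}\bar\xi\le1/200$ of $e^{i\omega_dm}$. By (4), the final position of the rotor has conditional mean, given everything before the trial, within $1/100$ of $e^{-1}e^{i\omega_dm}$.

After each trial, draw two signs whose means are the real and imaginary parts of that position, and add them to two counters. Perform $R_0d$ trials, and let $\vartheta_d$ be the argument of the complex number formed by the counters. Call the level *successful* if $\vartheta_d$ is within $1/8$ of $\omega_dm$ modulo $2\pi$. By Azuma's inequality, the level fails with probability at most $128^{-d}$, provided $R_0$ is a large absolute constant.

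*The stored value.* After level $d$ we store a multiple $x_d$ of $2\pi/\omega_0$, taken modulo $2\pi/\omega_d$. It has $8^d$ possible values. We start with $x_0=0$. Among the eight lifts of $x_{d-1}$, we take as $x_d$ the one nearest to $\vartheta_d/\omega_d$.

Let $E_d$ be the distance from $x_d$ to $m$ modulo $2\pi/\omega_d$. The lifts are spaced $\pi/(4\omega_d)$ apart. So success at level $d$ implies
$$E_d\le\frac{\pi+1}{8\omega_d}\le\frac1{\omega_d}.$$
If in addition $E_{d-1}\le1/\omega_{d-1}$, the lift nearest to $m$ is within $1/(4\omega_d)$ of $\vartheta_d/\omega_d$. This is less than half the spacing, so that lift is chosen and $E_d=E_{d-1}$.

It follows that $E_H\le8/\omega_d$ when $d$ is the last level that fails, with $d=0$ if none fails. Hence
$$\mathbf EE_H^2\le\frac{64}{\omega_0^2}\sum_{d\ge0}64^d\,128^{-d}=\frac{128}{\omega_0^2}.$$
Let $\hat m$ be the point of $[-1,1]$ nearest to $x_H$ modulo $2\pi$. Then $|\hat m-m|\le2E_H$, which gives the required MSE.

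*Resources.* Each level is one round of time sharing with $p=1$, the stored value being the register. The task at level $d$ uses at most $40\omega_d(R_0d+1)^2=O(\omega_0)$ states, and the register has at most $8^d\le\omega_0$ values. By (5), $O(\sqrt T)$ states suffice. The number of signs consumed is at most
$$\sum_{d\ge1}8^d\cdot R_0d\cdot100\,\omega_0^2\,64^{-d}=O(\omega_0^2),$$
which is at most $T$ if $c$ is small. ∎
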